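# Input-constrained linear predictive control in polylogarithmic memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** A predictive controller applies only the first input of the optimal sequence, yet the usual online solvers store the whole sequence. This work shows that this is unnecessary for linear plants with box constraints on the inputs, a convex quadratic cost that is strictly convex in the inputs, and rational data. We compute the first input to accuracy $\epsilon$ with a number of bits that is polynomial in $\log N$, $\log(1/\epsilon)$ and the word length of the data, where $N$ is the horizon. If the spectral radius of the plant is at most one, the time grows like $N^{1+\delta}$ for any prescribed $\delta>0$, and both bounds are polynomial in the plant dimensions. For a fixed unstable plant that is stabilizable and detectable, the time is polynomial in $N$ for every state. It is again almost linear if the unstable modes can be kept bounded with a small margin. The results are asymptotic: the polynomials have large degrees, which depend on $\delta$.

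**Keywords:** Model predictive control, Memory demand, Computational complexity, Cutting-plane methods, Online optimization.

## 1. INTRODUCTION

At every sampling instant, model predictive control (MPC) plans $N$ inputs and applies one of them. On embedded hardware this planning is limited by memory as well as by time. In this paper we ask whether the memory must grow in proportion to $N$, and whether the answer depends on the stability of the plant.

Explicit MPC stores the control law in a table, which can be very large, see Bemporad et al. (2002). Online solvers, such as the interior-point method of Rao et al. (1998) and the Fast Gradient method used by Richter et al. (2009), store an iterate instead. Kögel and Findeisen (2011) count the memory of the latter method in detail. For $n$ states and $p$ inputs they make the static data linear in $N$ and need $2Np+n$ dynamic elements. They also show that for an exponentially unstable plant the largest eigenvalue of the Hessian, and with it the iteration bound, grows exponentially in $N$.

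Later work provides horizon-independent preconditioners, see McInerney et al. (2020), and nearly linear time for linear and quadratic programs of small treewidth, see Dong et al. (2020); Gu et al. (2023). These methods still store the iterate.

The known ways of saving memory do not settle the question. Checkpointing, see Griewank (1992), avoids storing the predicted states but needs the inputs. The recursive cutting-plane methods of Blanchard et al. (2023) use at least one number per variable. Gridding the states and bisecting the horizon in the manner of Savitch (1970) gives a superpolynomial time bound. Finally, the horizon can be cut where the constraints become inactive, see Scokaert and Rawlings (1998), but this point need not occur within the horizon.

We show that memory polynomial in $\log N$ suffices for every fixed stabilizable and detectable plant and every state of logarithmic word length. The time is polynomial in $N$. It is almost linear unless the state is outside, or extremely near the boundary of, the region in which the exponentially unstable modes can be kept bounded. To our knowledge, no earlier method for this class of problems combines polynomial time with memory $o(N)$.

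The method is a nested decomposition in the sense of Benders (1962). As in Blanchard et al. (2023), each level passes approximate subgradients upwards, using accuracy certificates, cf. Nemirovski et al. (2010). It is essential that a level with $M$ subproblems calls them only about $M$ times in total. Dong et al. (2022) proved such a bound for exact oracles, using inner and outer approximations and sampling. We combine their idea with the inscribed ellipsoids of Tarasov et al. (1988) to obtain a version that can be nested in finite precision.

Section 2 states the problem. Section 3 develops the method for general chains of convex functions. Section 4 contains the main result, Theorem 4, and Section 5 gives an example. The two longer proofs are in Appendix A.

## 2. PROBLEM STATEMENT

We consider the plant

$$x_{k+1}=Ax_k+Bu_k,\qquad u_k\in\mathcal U=\{u\in\mathbb R^p:\ l[j]\le u[j]\le r[j]\ \ \forall j\},\tag{1}$$

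where $x_k\in\mathbb R^n$, $l[j]<0<r[j]$, and $[j]$ denotes the $j$th entry. For an initial state $z_0$ and inputs $v=(v_0,\dots,v_{N-1})$, $N\ge2$, let $z_{i+1}=Az_i+Bv_i$ and

$$J(z_0,v)=\sum_{i=0}^{N-1}\ell(z_i,v_i)+\tfrac12z_N^TPz_N,\qquad \ell(z,u)=\tfrac12z^TQz+u^TSz+\tfrac12u^TRu.\tag{2}$$

Following Kögel and Findeisen (2011), we assume that $P\ge0$, $R>0$,

$$\begin{pmatrix}Q&S^T\\S&cR\end{pmatrix}\ge0\quad\text{for some }c<1,$$

that $(A,B)$ is stabilizable and that $(A,Q^{1/2})$ is detectable. With $\mu_0=(1-c)\lambda_{\min}(R)$, the function $\ell(z,u)-\frac{\mu_0}2\|u\|^2$ is convex. For the measured state $x$, the MPC problem is

$$v^\star=\arg\min_{v\in U}J(x,v),\qquad U=\mathcal U^N.\tag{3}$$

Given $\epsilon\in(0,1]$, we want to find $u\in\mathcal U$ with $\|u-v_0^\star\|\le\epsilon$.

Eliminating the predicted states gives

$$J(z_0,v)=\tfrac12v^THv+v^TFz_0+\tfrac12z_0^TY_0z_0.\tag{4}$$

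Here $Y_N=P$, $Y_i=A^TY_{i+1}A+Q$, and block row $i$ of $F$ is $(B^TY_{i+1}A+S)A^i$. The costates of a trajectory are

$$\lambda_N=Pz_N,\qquad \lambda_i=Qz_i+S^Tv_i+A^T\lambda_{i+1}.\tag{5}$$

They satisfy $\partial J/\partial z_0=\lambda_0$ and $\partial J/\partial v_i=Rv_i+Sz_i+B^T\lambda_{i+1}$.

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one, and let $A_u$ be the restriction of $A$ to its range. The states from which $\Pi x_k$ can be kept bounded form the convex set

$$\mathcal X=\Big\{x:\ \Pi x=-\sum_{i\ge0}A_u^{-i-1}\Pi Bu_i\ \text{ for some }u_0,u_1,\ldots\in\mathcal U\Big\}.\tag{6}$$

By stabilizability, $\mathcal X$ contains a ball around the origin. No controller can stabilize a state outside $\mathcal X$.

We count *memory* in bits, static and dynamic data together, and *time* in bit operations. All algorithms are deterministic and all data are rational. Let $b$ be an integer such that $2^b$ bounds $N$, $n$, $p$, $1/\epsilon$, $1/\mu_0$ and the absolute values of all numerators and denominators in $A,B,Q,S,R,P,l,r,x$. A plant is *fixed* if (1) and the weights are fixed. Constants and polynomials may then depend on them, and one can take $b=O(\log(N/\epsilon)+\text{word length of }x)$.

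Besides polynomial-time linear programming, we use two published results.

**(T1)** Let $\mathcal K$ be a compact convex set with a known inner ball and a known outer ball. Suppose that, for a rational point $w$ and $\omega>0$, a routine correctly asserts either that $w$ is within $\omega$ of $\mathcal K$, or that the $\omega$-ball around $w$ is not contained in $\mathcal K$. Then one can find a rational point of $\mathcal K$ that maximizes a given linear function to a given accuracy. The time and the number of calls are polynomial in the dimension and in the bit lengths of the balls, the function and the accuracy. See Grötschel et al. (1988, Section 4.3). Their output may lie slightly outside $\mathcal K$, and a small step towards the center of the inner ball makes it feasible.

**(T2)** Sums and products of many integers, comparisons and integer division can be computed with memory logarithmic in the input length, and hence in polynomial time. The output is produced bit by bit. See Chiu et al. (2001); Hesse et al. (2002). The same holds for a bounded number of nested operations of this kind, because intermediate bits can be recomputed.

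## 3. CHAINS OF CONVEX FUNCTIONS

Let $\mathcal Y=[-1,1]^m$ and $\mathcal W=[-2,2]^{2m}$. A *link* is a convex function $f:\mathcal W\to[0,\infty)$ with $|f(w)-f(w')|\le\|w-w'\|_1$. A *cut* of $f$ is an affine function $a$ with $a\le f$ on $\mathcal W$ and all slopes in $[-1,1]$. A *$\sigma$-oracle* takes a rational $w\in\mathcal W$ and returns a cut with $a(w)\ge f(w)-\sigma$.

In this section we solve

$$\min_{y_0,\dots,y_N\in\mathcal Y}\ \sum_{i=1}^N\varphi_i(y_{i-1},y_i)\tag{7}$$

for links $\varphi_i$ with values in $[0,1]$. We first treat short chains without regard to memory, and then nest them.

### 3.1 Short chains

Let $g_1,\dots,g_M$ be links with $\sigma$-oracles, whose maxima sum to at most $N$. Let $\check g_j$ be the maximum of zero and the cuts received so far for $g_j$. Put $d=2m+1$ and

$$\check\gamma=\min_{y\in\mathcal Y^{M+1}}\sum_j\check g_j(y_{j-1},y_j),\qquad \mathcal P_j=\{(w,t):\ w\in\mathcal W,\ \check g_j(w)\le t\le N+1\}\subset\mathbb R^d.$$

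For a trial value $\gamma$, a *configuration* consists of $y\in\mathcal Y^{M+1}$, numbers $t_j$ with $\sum_jt_j\le\gamma$, and ellipsoids

$$\mathcal E_j=o_j+E_j\mathcal B\subset\mathcal P_j,\qquad o_j=(y_{j-1},y_j,t_j),\qquad E_j=E_j^T>0,$$

where $\mathcal B$ is the Euclidean unit ball. Its *potential* is $\Phi=\sum_j\ln\det E_j$.

To *check* the index $j$, we store the $2d$ test points $o_j\pm\frac12E_je_i$, where $e_i$ are the unit vectors. For each test point $(w,t)$ we call the oracle of $g_j$ at $w$ and keep the cut. The index $j$ is *certified* if the test points of its latest check lie in the current $\mathcal P_j$ and their convex hull contains the current center $o_j$. An index not yet checked in the present run of Algorithm 1 is not certified.

**Algorithm 1** Test of a trial value

**Require:** $\gamma\in[0,N]$, the oracles, the cuts received so far

1. **for** $k=0,1,2,\dots$ **do**
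2. &emsp;**if** $\check\gamma\ge\gamma-\sigma$ **then** stop
3. &emsp;Compute a configuration with $\Phi$ within $(k+1)^{-2}$ of the maximum
4. &emsp;**if** all indices are certified **then return** $y$
5. &emsp;Check every index that is not certified
6. **end for**

Bisection over $\gamma$ yields a nearly optimal point together with a certificate.

**Lemma 1.** (Effort for a short chain) Let $2\le M\le N$ and $0<\sigma\le1$. Assume that $N$, $m$, $\sigma$ and the coefficients of the cuts have $O(b)$ bits. Then one can compute $y\in\mathcal Y^{M+1}$ and, for each $j$, a convex combination $\bar a_j$ of zero and the cuts received for $g_j$, such that

$$\sum_jg_j(y_{j-1},y_j)\le\min_{y'\in\mathcal Y^{M+1}}\sum_j\bar a_j(y'_{j-1},y'_j)+(M+2)\sigma.\tag{8}$$

This takes at most $M\Omega$ oracle calls in total, where $\Omega=O(m^5b^4)$, and $\mathrm{poly}(M,m,b)$ additional time and memory.

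The proof is in Appendix A.1.

### 3.2 Long chains

**Theorem 2.** (Chains in small memory) Fix $\delta>0$ and let $2^b\ge\max(N,m,1/\epsilon)$. Assume that the $\varphi_i$ have $0$-oracles whose answers have $\mathrm{poly}(m,b)$ bits at points with $O(b)$-bit entries. Then one can compute the value of (7) within $\epsilon$, and the component $y_0$ of an $\epsilon$-optimal point. Apart from the memory of one oracle call, this needs $\mathrm{poly}(m,b)$ memory. The time and the number of oracle calls are at most $N^{1+\delta}\mathrm{poly}(m,b)$.

**Proof.** Let $\Omega\ge2$ be as in Lemma 1 and $M=\min\{N,\lceil\Omega^{1/\delta}\rceil\}$. Append zero links until the chain has length $M^h$, where $N\le M^h<MN$.

For $k=0,\dots,h$, divide the chain into blocks of $M^k$ terms. For each block, let $f(\xi,\zeta)$ be the minimum of its sum over the inner variables, with the two end variables fixed to $(\xi,\zeta)\in\mathcal W$. Each $f$ is a link. We construct $\sigma_k$-oracles for the blocks of level $k$, where

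$$\kappa=8b+4,\qquad\sigma_0=13m2^{-\kappa},\qquad\sigma_k=M^{3k}\sigma_0\le N^6\sigma_0\le\epsilon.$$

*Rounding.* Every oracle first rounds its query towards zero to the grid $2^{-\kappa}\mathbb Z$. Since links and cuts are Lipschitz, this loses at most $4m2^{-\kappa}$. Before returning a cut, it rounds the slopes towards zero to the same grid, subtracts $4m2^{-\kappa}$ and rounds the constant down. The result is still a cut, and the total loss is at most $\sigma_0$. Thus on every level the rounded queries and the answers have $O(b)$-bit entries. Applied to the given oracles, this settles level $0$.

*Induction.* Let a block of level $k\ge1$ have sub-blocks $f_1,\dots,f_M$, and let $(\xi,\zeta)$ be the rounded query. Apply Lemma 1 with $\sigma=\sigma_{k-1}$ to

$$g_1(y_0,y_1)=f_1(\xi,y_1),\qquad g_M(y_{M-1},y_M)=f_M(y_{M-1},\zeta),\qquad g_j=f_j\ \text{ otherwise}.$$

Cuts of $g_1$ and $g_M$ arise from cuts of $f_1$ and $f_M$ by substitution. Applying the weights from Lemma 1 to the cuts before substitution gives cuts $\bar a_j$ of $f_j$. The function

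$$a(\xi',\zeta')=\min_{y_1,\dots,y_{M-1}\in\mathcal Y}\ \bar a_1(\xi',y_1)+\dots+\bar a_M(y_{M-1},\zeta')$$

is affine and takes its slopes from $\bar a_1$ and $\bar a_M$. It is therefore a cut of $f$, and (8) gives $a(\xi,\zeta)\ge f(\xi,\zeta)-(M+2)\sigma_{k-1}$. Including rounding, the error is at most $(M+3)\sigma_{k-1}\le\sigma_k$.

Finally, apply Lemma 1 directly to the $M$ blocks of level $h-1$. By (8) this yields the required value and $y_0$.

*Effort.* At most one call per level is active at a time, and $h\le b$. Hence the memory is $\mathrm{poly}(M,m,b)=\mathrm{poly}(m,b)$. There are at most $2(M\Omega)^h$ calls on all levels together, each with $\mathrm{poly}(m,b)$ work of its own. If $M=N$, then $h=1$. Otherwise $\Omega\le M^\delta$, and so $(M\Omega)^h\le(MN)^{1+\delta}$. □

**Remark 3.** (Choice of the subdivision) With $M=2$, the factor $\Omega$ per level would give a superpolynomial bound. A cutting-plane method that calls all $M$ oracles in each of its roughly $M$ iterations would give the exponent $2+\delta$. Almost linear time comes from combining a polylogarithmic $M$ with Lemma 1.

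## 4. MEMORY DEMAND OF THE MPC PROBLEM

We now state the main result. The spectral radius of $A$ is denoted by $\rho(A)$.

**Theorem 4.** (Memory and time for the first input) Let the assumptions of Section 2 hold and fix $\delta>0$. An input $u\in\mathcal U$ with $\|u-v_0^\star\|\le\epsilon$ can be computed within the following bounds.

1) If $\rho(A)\le1$, then for every state the memory is $\mathrm{poly}(n,p,b)$ and the time is $N^{1+\delta}\mathrm{poly}(n,p,b)$. The polynomials depend only on $\delta$.

2) For any fixed plant and every $x\in(1-2^{-b})\mathcal X$, the memory is $\mathrm{poly}(b)$ and the time is $N^{1+\delta}\mathrm{poly}(b)$.

3) For any fixed plant and every state, the memory is $\mathrm{poly}(b)$ and the time is $\mathrm{poly}(N,b)$.

### 4.1 Reduction to a chain

We treat (3) together with a *relaxed problem*, which is needed for part 3. In it $z_0$ is free, and $\frac12\|z_0-x\|^2+\sum_i\pi_i(v_i)$ is added to the cost. The $\pi_i$ are affine functions with $O(b)$-bit coefficients, supplied by a subroutine.

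**Lemma 5.** (Exact penalty) Consider (3) or a relaxed problem. Let an integer $\Lambda\ge2$ be given that bounds all entries of the optimal states and their costates in absolute value. Then the optimal value and the first optimal input can be computed within $\epsilon$, the latter by a point of $\mathcal U$. The memory is $\mathrm{poly}(n,p,b,\log\Lambda)$. The time and the number of subroutine calls are at most $N^{1+\delta}$ times such a polynomial.

**Proof.** Denote the solution by $(z^\star,v^\star)$, its costates by $\lambda_i$ and the optimal value by $J^\star$. Regard states and inputs as independent variables. Define the residuals $s_i=Az_{i-1}+Bv_{i-1}-z_i$ and, for (3) only, $s_0=x-z_0$. Let $\Psi$ be the cost plus $\Lambda\sum_i\|s_i\|_1$, and let $\mathcal L$ be the cost plus $\sum_i\lambda_i^Ts_i$.

The gradient of $\mathcal L$ in the states vanishes at the solution, by (5) and, in the relaxed case, by optimality of $z_0^\star$. Its gradient in $v$ there is that of the condensed cost, which has a nonnegative product with $v-v^\star$ for all $v\in U$. Hence

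$$\Psi(z,v)\ge\mathcal L(z,v)\ge J^\star+\tfrac{\mu_0}2\|v-v^\star\|^2\qquad\text{for all }z\text{ and }v\in U,\tag{9}$$

with equality at the solution.

Map $[-\Lambda,\Lambda]^n\times\mathcal U$ affinely onto $\mathcal Y$, with $m=n+p$, and let $y_i$ be the image of $(z_i,v_i)$, where $v_N$ is a dummy variable. Then $\Psi=\sum_i\psi_i(y_{i-1},y_i)$ with convex, piecewise quadratic $\psi_i$. Their values and subgradients on $\mathcal W$ are bounded by some $\Gamma=(2^b\Lambda)^{O(1)}$. So $\varphi_i=(\psi_i+\Gamma)/(2\Gamma)$ are links with values in $[0,1]$, and their tangents provide $0$-oracles.

Apply Theorem 2, with a correspondingly larger $b$, to the accuracy $2^{-b}\epsilon^2/(4\Gamma)$. The claim follows from (9). □

### 4.2 Influence of the plant stability

Lemma 5 depends on the size of the optimal trajectory, and not on the condition of $H$. For a fixed plant, we call a quantity *moderate* if its norm is $2^{O(b)}$.

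**Lemma 6.** (Size of trajectories) Let the plant be fixed and let $z_0$ be moderate.

1) If $z_0\in\mathcal X$ and $v$ consists of the first $N$ inputs of a sequence as in (6), then $J(z_0,v)$ is moderate.

2) If $v\in U$, and $J(z_0,v)$ and $\lambda_0$ are moderate, then all states and costates are moderate.

**Proof.** The norms $\|A^i(I-\Pi)\|$ grow at most polynomially in $i$, and $\sum_i\|A_u^{-i}\Pi\|<\infty$.

1\) By the first fact, $(I-\Pi)z_i$ is moderate. By the second, $\Pi z_i=-\sum_{k\ge i}A_u^{i-k-1}\Pi Bu_k$ is bounded.

2\) Since $\sqrt{2\ell}$ is a seminorm, $\|Q^{1/2}z_i\|\le\sqrt{2J}+\|R^{1/2}v_i\|$ for $i<N$. By detectability there is a matrix $O$ with $\rho(A-OQ^{1/2})<1$. The identity

$$z_{i+1}=(A-OQ^{1/2})z_i+OQ^{1/2}z_i+Bv_i$$

shows that all states are moderate. Solving (5) backwards from $\lambda_N$ shows that $(I-\Pi)^T\lambda_i$ is moderate. Solving it forwards gives

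$$\Pi^T\lambda_i=(A_u^{-i}\Pi)^T\lambda_0-\sum_{k<i}(A_u^{k-i}\Pi)^T(Qz_k+S^Tv_k),$$

which is moderate as well. □

**Proof of Theorem 4, parts 1 and 2.** Let $\rho(A)\le1$. The Schur form of $A$ is the sum of a diagonal matrix of norm at most one and a strictly triangular matrix $T$ with $\|T\|\le\|A\|+1$. Products of these matrices with $n$ or more factors $T$ vanish. Therefore

$$\|A^i\|\le(1+N\|T\|)^{n-1}=2^{O(nb)}\qquad\text{for }i\le N.$$

By (1) and (5), Lemma 5 applies with $\Lambda=2^{O(nb)}$. This proves part 1.

If $x\in(1-2^{-b})\mathcal X$, then by convexity $\mathcal X$ contains a ball around $x$ whose radius is a constant multiple of $2^{-b}$. On this ball the optimal value of (3) is nonnegative and, by Lemma 6, moderate. Inserting trajectories from other initial states into the second inequality of (9) shows that $\lambda_0$ is a subgradient of the optimal value at $x$. Thus $\lambda_0$ is moderate. By Lemma 6, we can apply Lemma 5 with $\Lambda=2^{O(b)}$. □

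### 4.3 Arbitrary states

For general states this argument fails. Take $A=2$, $B=Q=R=P=1$, $S=0$, $\mathcal U=[-1,1]$ and $x=1$. Then $v_i^\star=-1$ for all $i$ and $\lambda_0=2^{N+1}-1$, so a single costate has more than $N$ bits.

The remedy is to release the initial state. Define

$$J_0(v)=\min_{z_0}\ J(z_0,v)+\tfrac12\|z_0-x\|^2,\qquad G=Y_0+I.$$

Completing the square in (4) yields

$$J(x,v)=J_0(v)+\tfrac12(Y_0x+F^Tv)^TG^{-1}(Y_0x+F^Tv).\tag{10}$$

The first term turns out to be moderate on $U$, so all exponential growth lies in a term of rank at most $n$. For a related separation of the unstable modes from the Hessian, see Goodwin et al. (2005, Chapter 11).

Appendix A.2 proves part 3 by dualizing the second term. The dual variable is too long to be stored, so it is described by a few indices and short weights.

## 5. EXAMPLE

The following example shows that Theorem 4 cannot be obtained by simply shortening the horizon. Consider the double integrator

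$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad Q=P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad R=1,\quad S=0,\quad\mathcal U=[-1,1].$$

Take the state $x=(-2N^2(2N+1),\,6N^2)^T$, which has $O(\log N)$ bits.

For a horizon $N'$ with $2\le N'\le N$, put $s=N'(N'-1)/2$. Since $z_i[1]=x[1]+ix[2]+\sum_{j<i}(i-1-j)v_j$, all admissible inputs satisfy

$$\frac{\partial J}{\partial v_0}=v_0+\sum_{i=1}^{N'}(i-1)z_i[1]=2N^2s\,\big(2(N'-N)+1\big)+e,\qquad|e|\le1+\tfrac12N^2s.$$

This derivative is positive for $N'=N$ and negative for $N'<N$. Hence $v_0^\star=-1$ for the horizon $N$, whereas $v_0^\star=+1$ for all horizons from $2$ to $N-1$.

For this plant $H$ has condition number $\Theta(N^4)$. The usual bound for the Fast Gradient method is then $O(N^3\log(N/\epsilon))$ arithmetic operations on $\Theta(N)$ stored numbers. Theorem 4 gives $N^{1+\delta}\,\mathrm{polylog}(N/\epsilon)$ bit operations on $\mathrm{polylog}(N/\epsilon)$ bits.

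## 6. CONCLUSIONS

Under the assumptions of Section 2, the first input of box-constrained linear MPC can be computed for any fixed plant in polynomial time, with memory polynomial in the word length and in $\log(N/\epsilon)$. This includes unstable plants, whose Hessians are exponentially ill-conditioned. The time is almost linear in $N$ if $\rho(A)\le1$ or $x\in(1-2^{-b})\mathcal X$.

We have not implemented the method and do not expect it to be competitive at common horizons. It remains open whether the degrees can be made small, and whether almost linear time is possible for all states of an unstable plant.

## REFERENCES

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1), 3–20.

Benders, J.F. (1962). Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4, 238–252.

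Blanchard, M., Zhang, J., and Jaillet, P. (2023). Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.

Chiu, A., Davida, G., and Litow, B. (2001). Division in logspace-uniform NC¹. *RAIRO Theoretical Informatics and Applications*, 35(3), 259–275.

Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

Dong, S., Lee, Y.T., and Ye, G. (2020). A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. arXiv:2011.05365.

Goodwin, G.C., Seron, M.M., and De Doná, J.A. (2005). *Constrained Control and Estimation*. Springer.

Griewank, A. (1992). Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1(1), 35–54.

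Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Gu, Y., Song, Z., and Zhang, L. (2023). Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735.

Hesse, W., Allender, E., and Barrington, D.A.M. (2002). Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65(4), 695–716.

Kögel, M. and Findeisen, R. (2011). A Fast Gradient method for embedded linear predictive control. In *Proceedings of the 18th IFAC World Congress*, Milano.

McInerney, I., Kerrigan, E.C., and Constantinides, G.A. (2020). Horizon-independent preconditioner design for linear predictive control. arXiv:2010.08572.

Nemirovski, A., Onn, S., and Rothblum, U.G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 52–78.

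Rao, C., Wright, S., and Rawlings, J. (1998). Application of interior-point methods to model predictive control. *Journal of Optimization Theory and Applications*, 99, 723–757.

Richter, S., Jones, C.N., and Morari, M. (2009). Real-time input-constrained MPC using fast gradient methods. In *48th IEEE Conference on Decision and Control*, 7387–7393.

Savitch, W.J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 177–192.

Scokaert, P.O.M. and Rawlings, J.B. (1998). Constrained linear quadratic regulation. *IEEE Transactions on Automatic Control*, 43(8), 1163–1169.

Tarasov, S.P., Khachiyan, L.G., and Erlikh, I.I. (1988). The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 226–230.

## Appendix A. PROOFS OF LEMMA 1 AND THEOREM 4, PART 3

### A.1 Proof of Lemma 1

An ellipsoid $\mathcal E=o+E\mathcal B$ in $\mathbb R^d$ defines a norm on the affine functions $q$,

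$$\|q\|_{\mathcal E}=\max_{\mathcal E}|q|=|q(o)|+\|E\nabla q\|.$$

Consequently

$$\tau(\mathcal E,\mathcal E')=\min\Big\{1,\ \max_{q\ne0}\big|\ln(\|q\|_{\mathcal E}/\|q\|_{\mathcal E'})\big|\Big\}$$

is affinely invariant and satisfies the triangle inequality.

**Lemma 7.** (Gain at the midpoint) The convex hull of $\mathcal E$ and $\mathcal E'$ contains an ellipsoid $\mathcal E''$, centered midway between their centers, with

$$\ln\det E''\ge\tfrac12(\ln\det E+\ln\det E')+\frac{\tau(\mathcal E,\mathcal E')^2}{768d^2}.$$

**Proof.** After an affine map, $\mathcal E=\mathcal B$ and $\mathcal E'=o+E'\mathcal B$ with $E'$ symmetric and positive definite. Let $s\ge0$ be minimal such that the eigenvalues of $E'$ lie in $[e^{-s},e^s]$. The two norms differ at most by the factor $e^s(1+\|o\|)$, so $\tau\le s+\ln(1+\|o\|)$.

If $s\ge\tau/(8d)$, take $E''=\frac12(I+E')$. Then $\mathcal E''\subset\frac12(\mathcal E+\mathcal E')$. Using $\ln\cosh t\ge t^2/3$ on $[0,1]$, we get

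$$\ln\det E''-\tfrac12\ln\det E'\ge\ln\cosh\tfrac s2\ge\ln\cosh\frac{\tau}{16d}\ge\frac{\tau^2}{768d^2}.$$

Otherwise $\ln(1+\|o\|)\ge7\tau/8>0$. The hull contains the sum of the segment $[0,o]$ and the ball $e^{-s}\mathcal B$, so we may take $E''=e^{-s}I+oo^T/(2\|o\|)$. Then

$$\ln\det E''-\tfrac12\ln\det E'\ge\ln\big(1+\tfrac12\|o\|\big)-\tfrac32ds\ge\tfrac7{16}\tau-\tfrac3{16}\tau=\tfrac14\tau.\qquad\square$$

We now prove Lemma 1 in four steps.

*Step 1: Correctness.* If $j$ is certified, each of its test points $(w,t)$ satisfies the cut obtained at $w$, so $t\ge g_j(w)-\sigma$. By convexity, $t_j\ge g_j(y_{j-1},y_j)-\sigma$. A point returned in line 4 therefore has cost at most $\gamma+M\sigma$.

We bisect $[0,N]$, maintaining an interval $[\gamma_-,\gamma_+]$ with $\check\gamma\ge\gamma_--\sigma$ and a point $y$, initially zero, of cost at most $\gamma_++M\sigma$. After $O(b)$ runs of Algorithm 1 we have $\gamma_+-\gamma_-\le\sigma$. The cost of $y$ is then at most $\check\gamma+(M+2)\sigma$. The dual of the linear program for $\check\gamma$ provides convex combinations $\bar a_j$ whose sum has the minimum $\check\gamma$. This gives (8).

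*Step 2: Line 3.* Consider the set $\mathcal K$ of all $(y,t,E_1,\dots,E_M,\phi)$ that satisfy the conditions for a configuration, now with $E_j\ge0$, and

$$0\le\phi\le\Big(\prod_j\det E_j\Big)^{1/(Md)}.$$

Each inequality $\alpha^Tu\le\beta$ of $\mathcal P_j$ contributes the constraint $\alpha^To_j+\|E_j\alpha\|\le\beta$, and the upper bound on $\phi$ is concave. So $\mathcal K$ is compact and convex, and membership is decidable exactly in polynomial time. All semi-axes are at most $N+4d$, which gives an outer ball.

In line 3 we have $\check\gamma<\gamma-\sigma$. Let $\hat y$ attain $\check\gamma$, put $\varrho=\sigma/(8Md^2)$ and consider the point

$$y=(1-\varrho)\hat y,\qquad t_j=\check g_j(\hat y_{j-1},\hat y_j)+\frac\sigma{2M},\qquad E_j=2d\varrho I,\qquad\phi=\varrho.$$

Perturb each coordinate by at most $\varrho$. The eigenvalues of $E_j$ remain in $[d\varrho,3d\varrho]$. Every point of $\mathcal E_j$ remains within 1-norm distance $4d^2\varrho=\sigma/(2M)$ of the unperturbed $(\hat y_{j-1},\hat y_j,t_j)$, and so lies in $\mathcal P_j$. The constraints on $y$, $\sum_jt_j$ and $\phi$ also remain valid. This gives an inner ball of radius $\varrho$.

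By (T1), we can maximize $\phi$ within $\varrho/(Md(k+1)^2)$ in polynomial time, which implements line 3. The resulting potentials lie between $Md\ln\varrho$ and $Md\ln(N+4d)$, an interval of length $\Delta=O(Mdb)$.

*Step 3: A repeated check requires a large move.* Write $\tau_j(k,k')$ for the distance between the $j$th ellipsoids in rounds $k<k'$ of one run. We claim that successive checks of $j$ in rounds $k$ and $k'$ imply

$$\tau_j(k,k')>\frac1{10\sqrt d}.\tag{A.1}$$

Map the earlier ellipsoid to $\mathcal B$ so that its test points become $\pm\frac12e_i$. Write the later one as $o+E\mathcal B$, and suppose that their distance $s$ is at most $1/(10\sqrt d)$. For a unit vector $\alpha$, the functions $q(u)=\alpha^Tu$ and $q(u)=\alpha^T(u-o)$ give

$$|\alpha^To|+\|E\alpha\|\le e^s,\qquad\|E\alpha\|\ge e^{-s}.$$

Hence $\|o\|\le2\sinh s<1/(4\sqrt d)$. It follows that $\|o\|_1<\frac12$, so $o$ lies in the hull of the test points. Moreover $\|o\|+\frac12<e^{-s}$, so the test points lie in the later ellipsoid and thus in $\mathcal P_j$. Then $j$ is certified in round $k'$, a contradiction.

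*Step 4: Large moves are rare.* The polytopes only shrink, so for $k<k'$ the configuration of round $k'$ is also admissible in round $k$. Average $(y,t)$ over the two configurations and apply Lemma 7 to each $j$. This gives a configuration for round $k$, whose potential is at most $\Phi^k+(k+1)^{-2}$. Therefore

$$\sum_j\tau_j(k,k')^2\le384d^2\big(\Phi^k-\Phi^{k'}+2(k+1)^{-2}\big).\tag{A.2}$$

We now use the dyadic argument from the Rademacher–Menshov inequality. Suppose that rounds $0,\dots,T$ reach line 5, where $T\ge1$, and contain $n_c>T$ checks in total. Consider the dyadic intervals $[i2^s,(i+1)2^s]\subset[0,T]$ with integers $i,s\ge0$. They have $n_s=\lfloor\log_2T\rfloor+1$ different lengths. For each length, the right-hand sides of (A.2) telescope and sum to at most $384d^2(\Delta+4)$.

The interval between two successive checks of $j$ splits into at most $2n_s$ dyadic intervals $I$. By (A.1), the triangle inequality and the Cauchy–Schwarz inequality,

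$$\frac1{100d}\le2n_s\sum_I\tau_j(I)^2.$$

For a given $j$, no dyadic interval is used twice. Summing over all repeated checks yields

$$\frac{n_c-M}{100d}\le768\,d^2n_s^2(\Delta+4).$$

Thus $T<n_c=O(Md^4b\,n_s^2)$. This forces $n_s=O(b)$, so the run terminates after $O(Md^4b^3)$ checks. With $2d$ calls per check and $O(b)$ runs, we obtain $\Omega=O(m^5b^4)$. The remaining work is polynomial in $M$, $m$ and $b$. □

### A.2 Proof of Theorem 4, part 3

*Step 1: The function $J_0$ is moderate.* For $v\in U$, the state $-\sum_{i<N}A_u^{-i-1}\Pi Bv_i$ is bounded. It satisfies (6) with $v$ continued by zeros. By Lemma 6, $J_0(v)$ is moderate.

Hence the minimizing $z_0$ in the definition of $J_0(v)$ and its costate $\lambda_0=x-z_0$ are moderate. By Lemma 6, so are all states and costates of this trajectory, and with them $\partial J_0/\partial v_i=Rv_i+Sz_i+B^T\lambda_{i+1}$. Let the integer $K=2^{O(b)}$, $K\ge2$, strictly exceed the norms of all these quantities for all $v\in U$. Note also that $J_0\ge0$ and that $J_0$ is $\mu_0$-strongly convex.

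*Step 2: A dual problem in $n$ variables.* By (10), $J(x,v)=\max_\eta\mathcal M(v,\eta)$, where

$$\mathcal M(v,\eta)=J_0(v)+\eta^T(Y_0x+F^Tv)-\tfrac12\eta^TG\eta.$$

Let $D(\eta)=\min_{v\in U}\mathcal M(v,\eta)$, attained at $v(\eta)$. The function $D$ is concave and at most $J^\star=J(x,v^\star)$. It equals $J^\star$ at $\eta^\star=G^{-1}(Y_0x+F^Tv^\star)$, because $\mathcal M(\cdot,\eta^\star)$ and $J(x,\cdot)$ have the same value and gradient at $v^\star$. Strong convexity gives

$$\tfrac{\mu_0}2\|v^\star-v(\eta)\|^2\le\mathcal M(v^\star,\eta)-D(\eta)\le J^\star-D(\eta).\tag{A.3}$$

It therefore suffices to maximize $D$ approximately.

*Step 3: Evaluation of $D$.* Let $F_j$, $j=1,\dots,Np$, be the rows of $F$. Let $v^\eta[j]$ be the lower bound of $v[j]$ if $F_j\eta\ge0$, and the upper bound otherwise. Then $D=D_0+D_1$, where

$$D_0(\eta)=\eta^T(Y_0x+F^Tv^\eta)-\tfrac12\eta^TG\eta,$$

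$$D_1(\eta)=\min_{v\in U}\Big(J_0(v)+\sum_j(F_j\eta)(v[j]-v^\eta[j])\Big)\in[0,K].$$

A coefficient with $|F_j\eta|\ge K$ forces $v[j]=v^\eta[j]$ at the minimum. Clipping all coefficients to $[-K,K]$ thus changes neither the value nor the minimizer. Rounding the clipped coefficients by at most $\omega$ changes the objective by $O(N\omega)$ and, by strong convexity, the minimizer by $O(\sqrt{N\omega})$.

The result is a relaxed problem, and by Step 1 Lemma 5 applies to it with $\Lambda=K$. Given a subroutine for the signs and the rounded coefficients, we can therefore compute $D_1(\eta)$ and the first input of $v(\eta)$ to any accuracy $2^{-\mathrm{poly}(b)}$. This needs $\mathrm{poly}(b)$ memory and polynomial time.

*Step 4: Localization of $\eta^\star$.* The hyperplanes $F_j\eta=0$ with $F_j\ne0$ and the coordinate hyperplanes divide $\mathbb R^n$ into pointed cones. Each extreme ray is determined by $n-1$ of these hyperplanes and a sign, and Cramer's rule gives a vector spanning it.

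Enumerate all $n\times n$ matrices $C$ with columns obtained in this way. Keep those that are invertible and for which no row $F_jC$ has entries of both signs. There are polynomially many, and each is specified by $O(\log N)$ bits. By Carathéodory's theorem, $\eta^\star=C\theta^\star$ with $\theta^\star\ge0$ for one of them.

For each retained $C$, the function $\theta\mapsto D_0(C\theta)$ is a strictly concave quadratic on $\theta\ge0$. Find its maximizer $\theta^0$ and the multiplier $\nu\ge0$ by trying all $2^n$ active sets. Then

$$D_0(C\theta^0)-D_0(C\theta)=\nu^T\theta+\tfrac12(\theta-\theta^0)^TC^TGC(\theta-\theta^0)\qquad\text{for }\theta\ge0.\tag{A.4}$$

Choose a rational $Z$ with $Z^TZ\le C^TGC\le4Z^TZ$. It is obtained from an $LDL^T$ factorization by rounding the square roots of the pivots down to powers of two. Define the polytope

$$\mathcal Q_C=\{\theta\ge0:\ \nu^T\theta\le K,\ \|Z(\theta-\theta^0)\|_\infty\le2K\}.$$

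By (A.4) and $0\le D_1\le K$,

$$-9nK^2\le D(C\theta)-D_0(C\theta^0)\le K\qquad\text{on }\mathcal Q_C.\tag{A.5}$$

Suppose that $\eta^\star=C\theta^\star$ with $\theta^\star\ge0$. Since $D(\eta^\star)\ge D(C\theta^0)$, the quantity (A.4) is at most $K$ at $\theta^\star$. Hence $\theta^\star\in\mathcal Q_C$.

*Step 5: The search.* The polytope $\mathcal Q_C$ has $3n+1$ inequalities and thus a bounded number of vertices. Describe its points by convex weights on these vertices. The middle term of (A.5) is then a concave function on a standard simplex of bounded dimension.

The part of its hypograph above $-10nK^2$ is a compact convex set. By (A.5), it has a known inner ball of constant radius and an outer ball of radius $O(K^2)$. Approximate evaluation by Step 3 provides the routine required in (T1). So we find weights that are optimal within $\omega=2^{-3b-5}$, using $\mathrm{poly}(b)$ evaluations and $\mathrm{poly}(b)$ further operations.

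Do this for every $C$. Keep the candidate with the largest value of $D_0$ plus an $\omega$-approximation of $D_1$. The resulting $\eta$ satisfies $D(\eta)\ge J^\star-3\omega$, so (A.3) gives $\|v(\eta)-v^\star\|\le\epsilon/2$. A last application of Step 3, with accuracy $\epsilon/2$, yields $u$.

*Step 6: Long numbers.* We store only indices, weights and rounded values, which have $\mathrm{poly}(b)$ bits. The quantities $F$, $Y_0$, $C$, $\theta^0$, $\nu$, $Z$, the vertices, $\eta$, $F_j\eta$ and $D_0(\eta)$ are never stored. As unreduced fractions they have $\mathrm{poly}(N,b)$ bits. Because $n$ is fixed, each arises from the stored data and the powers $A^i$, $i\le N$, by a bounded number of nested operations from (T2).

The powers are also of this kind. After clearing denominators we may assume that $A$ is integer. Let

$$X=(I-2^{-s}A)^{-1}=\sum_{k\ge0}2^{-sk}A^k,$$

which is computed by Cramer's rule. Choose $s=O(N)$ so large that, for all $i\le N$, the terms with $k>i$ contribute less than $\frac12$ to each entry of $2^{si}X$. Then

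$$A^i=\mathrm{round}(2^{si}X)-2^s\,\mathrm{round}(2^{s(i-1)}X),\qquad1\le i\le N,$$

where entries are rounded to the nearest integer.

By (T2), every comparison and every rounded value needed in Steps 3 to 5 can therefore be recomputed on demand, with $O(\log(Nb))$ additional working memory and in $\mathrm{poly}(N,b)$ time. The total memory is $\mathrm{poly}(b)$ and the total time is $\mathrm{poly}(N,b)$. □
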